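# A SHARP CONDITION ON THE ACTION DOMAIN FOR CONSISTENT SCORING OF SPECTRAL RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note replaces the sufficient condition in Fissler and Ziegel (2019a, Proposition 2), which repairs Theorem 5.2(ii) in Fissler and Ziegel (2016), by a necessary and sufficient one. On a convex action domain, the condition is a single explicit inequality. We also find the best constant in a lower bound for the excess score, characterize strict consistency, determine which Acerbi–Szekely scores are consistent, and give exact criteria for signed weights and for non-convex open domains.

**1. Theorem 5.2(ii) and its correction.** Theorem 5.2(ii) in Fissler and Ziegel (2016) concerns joint scoring functions for a spectral risk measure and the associated quantiles. It infers their consistency from monotonicity conditions on the sections of a convex action domain. Fissler and Ziegel (2019a), the supplement to the correction note Fissler and Ziegel (2021a), show that this inference can fail, and they restore it under an assumption on paths in the domain. This leaves open on which domains the inference is valid. Theorem 1 below answers that question.

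1.1. *Setting.* Let $k\ge2$. The index $r$ always runs over $\{1,\dots,k-1\}$. Fix distinct levels $q_r\in(0,1)$ and weights $p_r>0$ with sum one, and put $c_r=p_r/q_r$. On a non-empty class $\mathcal F$ of distributions with finite first moments, define $T=(T_1,\dots,T_k)$ by
$$T_r(F)=F^{-1}(q_r)=\inf\{s:F(s)\ge q_r\},\qquad T_k(F)=\sum_r c_r\int_0^{q_r}F^{-1}(u)\,\mathrm du .$$
For $k=2$ and $q_1=\alpha$, this is $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$. We say that $F$ has *unique quantiles* if $F(s)>q_r$ for all $r$ and all $s>T_r(F)$.

Let $\mathsf A\subseteq\mathbb R^k$ contain $T(\mathcal F)$. Unless stated otherwise, $\mathsf A$ is convex with non-empty interior. Write $\mathsf A'_1,\dots,\mathsf A'_k$ for its coordinate projections, and
$$P_r=\{(x_r,x_k):x\in\mathsf A\},\qquad \mathsf A'_{r,w}=\{s:(s,w)\in P_r\}.$$
We call the last coordinate the height. The scores under study are
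$$(1)\qquad\begin{aligned}S(x,y)={}&\sum_r\Big((\mathbb 1\{y\le x_r\}-q_r)G_r(x_r)-\mathbb 1\{y\le x_r\}G_r(y)\Big)\\&+G_k(x_k)\Big(x_k+\sum_r c_r\big((x_r-y)_+-q_rx_r\big)\Big)-\mathcal G_k(x_k)+a(y).\end{aligned}$$
Here $\mathcal G_k'=G_k$ on $\mathsf A'_k$, and the functions $a$ and $\mathbb 1_{(-\infty,s]}G_r$, $s\in \mathsf A'_r$, are $\mathcal F$-integrable. Throughout, $t=T(F)$ and
$$\Delta(x,F)=\int\big(S(x,y)-S(t,y)\big)\,\mathrm dF(y).$$
The score is *consistent* if $\Delta\ge0$ on $\mathsf A\times\mathcal F$. It is *strictly consistent* if, in addition, $\Delta(x,F)=0$ only for $x=t$.

We call $S$ *admissible* if the following conditions hold, with "increasing" understood in the weak sense.

- (A1) $\mathcal G_k$ is convex.
- (A2) For all $r$ and $w\in\mathsf A'_k$, the function $s\mapsto H_r(s,w):=G_r(s)+c_rG_k(w)s$ is increasing on every interval contained in $\mathsf A'_{r,w}$.
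- (A3) If $\mathsf A'_r$ has a minimum $m$, then $G_r(m)\le\liminf_{s\downarrow m}G_r(s)$. If it has a maximum $m$, then $G_r(m)\ge\limsup_{s\uparrow m}G_r(s)$.

We call $S$ *strictly admissible* if the convexity in (A1) and the monotonicity in (A2) are strict. Conditions (A1) and (A2) are the hypotheses of Theorem 5.2(ii), and (A1) makes $G_k$ continuous. Condition (A3) is automatic if $\mathsf A$ is open or the $G_r$ are continuous. Remark 1 shows that it follows from the hypotheses of Fissler and Ziegel (2019a, Proposition 2), and what happens without it.

1.2. *Earlier work.* Put
$$\rho_r(v)=(\mathbb 1\{v>0\}-q_r)v,\qquad B(z,t)=-t_k+\sum_r c_r\rho_r(z_r-t_r).$$
Fissler and Ziegel (2019a, Proposition 2) prove that (A1) and (A2) imply consistency under the following *path condition*. From each $x\in\mathsf A$, and for each $t\in T(\mathcal F)$, one can reach a point $z^*$ such that $t_r,z^*_r\in\mathsf A'_{r,\min\{t_k,z^*_k\}}$ for all $r$. This must be done in finitely many steps within $\mathsf A$, each moving one coordinate towards that of $t$. If $x_k<t_k$, a step that raises the height of $z$ must end at a height of at most $-B(z,t)$.

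We know of no more general condition in the literature. Other results concern particular domains, such as $\mathbb R\times(-\infty,0)$ in Nolde and Ziegel (2017), or cubes for Range Value at Risk in Fissler and Ziegel (2021b, Theorem 3.2).

Our proof decomposes scores along thresholds. This idea is due to Ehm et al. (2016), and Ziegel et al. (2017, Proposition 2.1) applied it to $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$ on $\{x_2\le x_1\}$. We adapt the decomposition to the boundary of a general domain. The extremal scores that result generalize the counterexample in Fissler and Ziegel (2019a, Subsection 2.1).

**2. Convex action domains.**

2.1. *A necessary and sufficient condition.* For $F\in\mathcal F$, let
$$L_r(s)=\int_{t_r}^s(F(u)-q_r)\,\mathrm du .$$
This function is convex, has its minimum $0$ at $t_r$, and tends to infinity as $|s|\to\infty$. The minimization formula of Rockafellar and Uryasev (2002) takes the form
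$$(2)\qquad C(z,F):=\sum_rc_r\Big(\int(z_r-y)_+\,\mathrm dF(y)-q_rz_r\Big)=-t_k+\sum_rc_rL_r(z_r).$$

Let $b=\inf\mathsf A'_k$. We describe the bottom of the closure $\overline{P_r}$ by the closed, possibly empty, interval
$$K_r=\begin{cases}\{s:(s,b)\in\overline{P_r}\},&\text{if }b>-\infty,\\ \{v:(v,-1)\text{ lies in the recession cone of }\overline{P_r}\},&\text{if }b=-\infty.\end{cases}$$
With $\inf\emptyset=\infty$, define
$$(3)\qquad\kappa(F)=\begin{cases}\displaystyle\sum_rc_r\inf_{K_r}\rho_r,&\text{if }b=-\infty,\\[2mm] \displaystyle\frac1{t_k-b}\sum_rc_r\inf_{K_r}L_r,&\text{if }-\infty<b<t_k,\\[2mm] 0,&\text{if }b=t_k.\end{cases}$$
In the first case, $\kappa$ does not depend on $F$.

For $\theta\in\mathsf A'_k$, let $\pi_r(\theta)$ be the point of the closure of $\mathsf A'_{r,\theta}$ nearest to $t_r$, and put
$$\lambda_r(\theta)=\inf_{\mathsf A'_{r,\theta}}L_r=L_r(\pi_r(\theta)),\qquad\Lambda(\theta)=\sum_rc_r\lambda_r(\theta).$$
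A *tie* for $F$ is a point $x\in\mathsf A$ with $x_k<t_k$ such that $x_r=\pi_r(x_k)$ for all $r$ and $\Lambda(\theta)=t_k-\theta$ for all $\theta\in(x_k,t_k)$. Finally, let
$$D(t_k,x_k)=\mathcal G_k(t_k)-\mathcal G_k(x_k)-G_k(x_k)(t_k-x_k).$$

THEOREM 1. *Let $\mathsf A\supseteq T(\mathcal F)$ be convex with non-empty interior.*

(i) *All admissible scores are consistent if and only if*
$$(4)\qquad\kappa(F)\le1\quad\text{for all }F\in\mathcal F.$$
*If* (4) *fails, then even some strictly admissible score is inconsistent.*

(ii) *If $\kappa(F)<\infty$, then every admissible score satisfies*
$$\Delta(x,F)\ge\big(1-\kappa(F)\big)D(t_k,x_k),\qquad x\in\mathsf A .$$
*If also $t_k>b$, no larger constant has this property.*

(iii) *Suppose that all $F\in\mathcal F$ have unique quantiles. All strictly admissible scores are strictly consistent if and only if* (4) *holds and no $F\in\mathcal F$ has a tie. There is no tie for $F$ if $\kappa(F)<1$, if $t\in\operatorname{int}(\mathsf A)$, or if $F$ is continuous at $t_1,\dots,t_{k-1}$.*

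The idea is as follows. A forecast at a height $\theta<t_k$ may be forced by the domain to miss the true quantiles, and $\Lambda(\theta)$ measures the unavoidable error. Condition (A2) does not control the score outside the sections. An admissible score can therefore reward this error at the same rate at which it penalizes the gap $t_k-\theta$, but at no higher rate. Consistency of all admissible scores thus amounts to $\Lambda(\theta)\le t_k-\theta$. Since $\Lambda$ is convex and vanishes at $t_k$, this needs to be checked only at the bottom of the domain, which gives (4).

2.2. *Decomposition of the expected score.* With Section 3 in mind, this subsection allows the $p_r$ to be arbitrary non-zero numbers. It also allows $\mathsf A$ to be open and connected instead of convex. In either case, the coordinate projections are intervals.

Fix $x\in\mathsf A$ and $F\in\mathcal F$. Let $I_r$ be the closed interval with endpoints $t_r$ and $x_r$. For an $F$-integrable function $\gamma$ on $I_r$, put
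$$Q_r[\gamma]=\begin{cases}(F(t_r)-q_r)(\gamma(x_r)-\gamma(t_r))+\displaystyle\int_{(t_r,x_r)}(\gamma(x_r)-\gamma(y))\,\mathrm dF(y),&x_r\ge t_r,\\[3mm] (q_r-F(t_r-))(\gamma(t_r)-\gamma(x_r))+\displaystyle\int_{(x_r,t_r)}(\gamma(y)-\gamma(x_r))\,\mathrm dF(y),&x_r<t_r.\end{cases}$$
This is the expected difference of the quantile score $(\mathbb 1\{y\le s\}-q_r)\gamma(s)-\mathbb 1\{y\le s\}\gamma(y)$ between $s=x_r$ and $s=t_r$. Hence (1) and (2) give
$$(5)\qquad\Delta(x,F)=D(t_k,x_k)+\sum_rQ_r[H_r(\cdot,x_k)].$$
The linear functional $Q_r$ has two standard properties.

- (Q1) If $\gamma$ is absolutely continuous, then $Q_r[\gamma]=\int_{I_r}|F(s)-q_r|\gamma'(s)\,\mathrm ds$.
- (Q2) If $\gamma$ is increasing, then $Q_r[\gamma]\ge0$. The inequality is strict if, moreover, $F$ has unique quantiles and $\gamma$ is non-constant on $\operatorname{int}(I_r)$.

Property (Q1) is Fubini's theorem. For the strict inequality in (Q2), take $s'<s''$ in $\operatorname{int}(I_r)$ with $\gamma(s')<\gamma(s'')$. Then $Q_r[\gamma]/(\gamma(s'')-\gamma(s'))$ is at least $F(s')-q_r>0$ if $x_r>t_r$, and at least $q_r-F(s'')>0$ if $x_r<t_r$.

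For $s\in\mathsf A'_r$, let $\beta_r(s)$ be the infimum of $\{w:(s,w)\in P_r\}$ if $c_r>0$, and its supremum if $c_r<0$. We extend $G_k$ by limits to the possibly infinite endpoints of $\mathsf A'_k$. For $\theta\in\operatorname{int}(\mathsf A'_k)$, define
$$(6)\qquad\begin{aligned}e_\theta(x,F)={}&(\theta-t_k)\big(\mathbb 1\{\theta<x_k\}-\mathbb 1\{\theta<t_k\}\big)\\&+\sum_rc_r\int_{I_r}|F(s)-q_r|\big(\mathbb 1\{\theta<x_k\}-\mathbb 1\{\theta<\beta_r(s)\}\big)\,\mathrm ds .\end{aligned}$$
This quantity does not involve the score.

LEMMA 1. *Fix points $s_r\in\mathsf A'_r$.*

(a) *If $S$ is admissible, then $G_k\circ\beta_r$ is integrable on compact subintervals of $\mathsf A'_r$, the function*
$$\gamma_r(s)=G_r(s)+c_r\int_{s_r}^sG_k(\beta_r(u))\,\mathrm du$$
*is increasing on $\mathsf A'_r$, and*
$$(7)\qquad\Delta(x,F)=\sum_rQ_r[\gamma_r]+\int_{\operatorname{int}(\mathsf A'_k)}e_\theta(x,F)\,\mathrm dG_k(\theta).$$

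(b) *Any bounded, continuous, increasing $G_k$, together with any increasing Lipschitz functions $\gamma_r$, arises from an admissible score.*

(c) *If some admissible score is inconsistent, then so is some strictly admissible score.*

PROOF. (a) We show that, for $s'<s''$ in $\mathsf A'_r$,
$$(8)\qquad G_r(s'')-G_r(s')+\int_{s'}^{s''}c_rG_k(\beta_r(u))\,\mathrm du\ge0,$$
with an integrand that is bounded above. This yields both integrability and monotonicity.

First let $s',s''$ be interior points. Enumerate all pairs $(J_i,w_i)$ in which $J_i$ is an open interval with rational endpoints, $w_i$ is rational, and $\overline{J_i}\times\{w_i\}\subseteq P_r$. Put
$$\psi_n(u)=\min\{c_rG_k(w_i):i\le n,\ u\in J_i\}.$$
For $u\in\operatorname{int}(\mathsf A'_r)$, the value $\beta_r(u)$ is unchanged when $P_r$ is replaced by its interior; for convex $P_r$, see Rockafellar (1970, Corollary 6.5.1). Thus $\psi_n$ decreases to $c_rG_k\circ\beta_r$ on $[s',s'']$. By compactness, $\psi_n$ is a finite step function there for large $n$.

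Partition $[s',s'']$ by the endpoints of $J_1,\dots,J_n$. On the interior of each cell, $\psi_n$ equals some $c_rG_k(w_i)$, and the closed cell lies in $\mathsf A'_{r,w_i}$. Applying (A2) on each cell and summing gives (8) with integrand $\psi_n$. Monotone convergence proves (8).

Endpoints belong to $\mathsf A'_r$ only in the convex case. Choose $(s',w'),(s'',w'')\in P_r$. By convexity, the integrand in (8) is at most $\max\{c_rG_k(w'),c_rG_k(w'')\}$. Hence (8) extends to endpoints by monotone convergence and (A3).

By (Q1),
$$Q_r[H_r(\cdot,x_k)]=Q_r[\gamma_r]+c_r\int_{I_r}|F(s)-q_r|\big(G_k(x_k)-G_k(\beta_r(s))\big)\,\mathrm ds .$$
The last bracket is the $\mathrm dG_k$-integral of $\mathbb 1\{\theta<x_k\}-\mathbb 1\{\theta<\beta_r(s)\}$, which has constant sign in $\theta$. Integration by parts shows that $D(t_k,x_k)$ is the $\mathrm dG_k$-integral of the first term in (6). Now (7) follows from (5) and Fubini's theorem.

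(b) Define $G_r(s)=\gamma_r(s)-c_r\int_{s_r}^sG_k(\beta_r(u))\,\mathrm du$ on $\mathsf A'_r$, extend it to a Lipschitz function on $\mathbb R$, and take $a=0$. Integrability and (A3) are clear. Almost everywhere on $\mathsf A'_{r,w}$,
$$(9)\qquad\partial_sH_r(s,w)=\gamma_r'(s)+c_r\big(G_k(w)-G_k(\beta_r(s))\big)\ge0 .$$

(c) Add a small positive multiple of the strictly admissible score with $G_k=\arctan$ and $G_r(s)=2|c_r|s$. □

2.3. *Proof of Theorem 1.* We return to convex $\mathsf A$ and positive weights. Each $\lambda_r$ is convex, being a partial infimum of a convex function over a convex set. It is non-negative and vanishes at $t_k$. Therefore $\lambda_r(\theta)/(t_k-\theta)$ is decreasing in $\theta<t_k$.

LEMMA 2. *Let $\theta\in\mathsf A'_k$ and $\theta<t_k$.*

(a) *If $(s,w)\in P_r$ and $w\le\theta$, then $s$ does not lie strictly between $t_r$ and $\pi_r(\theta)$.*

(b) *If $x\in\mathsf A$ and $x_k<\theta$, then $\pi_r(\theta)\in I_r$. Moreover, $\beta_r>\theta$ strictly between $t_r$ and $\pi_r(\theta)$, and $\beta_r<\theta$ strictly between $\pi_r(\theta)$ and $x_r$. In particular,*
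$$\int_{I_r}|F(s)-q_r|\,\mathbb 1\{\theta<\beta_r(s)\}\,\mathrm ds=\lambda_r(\theta).$$

PROOF. (a) Otherwise the segment from $(s,w)$ to $(t_r,t_k)$ would yield a point of $\mathsf A'_{r,\theta}$ nearer to $t_r$ than $\pi_r(\theta)$.

(b) The segment from $x$ to $t$ shows that $I_r$ meets $\mathsf A'_{r,\theta}$, so $\pi_r(\theta)\in I_r$. Segments from $(x_r,x_k)$ to points $(s,\theta)\in P_r$, with $s$ close to $\pi_r(\theta)$, show that $\beta_r<\theta$ strictly between $\pi_r(\theta)$ and $x_r$.

By (a), $\beta_r\ge\theta$ strictly between $t_r$ and $\pi_r(\theta)$. If equality held at such a point $s$, then convexity of $\beta_r$ and $\beta_r(x_r)<\theta$ would give $\beta_r<\theta$ strictly between $s$ and $\pi_r(\theta)$, a contradiction. □

LEMMA 3. *If $t_k>b$, then*
$$\kappa(F)=\lim_{\theta\downarrow b}\frac{\Lambda(\theta)}{t_k-\theta}=\sup_{b<\theta<t_k}\frac{\Lambda(\theta)}{t_k-\theta}.$$

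PROOF. The second equality holds by monotonicity. For the first, we treat each $r$ separately. For $\theta\in(b,t_k)$, the section of $\overline{P_r}$ at height $\theta$ is the closure of $\mathsf A'_{r,\theta}$ (Rockafellar, 1970, Corollary 6.5.1).

Let $b>-\infty$. For $s\in K_r$, the segment from $(t_r,t_k)$ to $(s,b)$ shows that $\lim_{\theta\downarrow b}\lambda_r(\theta)\le L_r(s)$. Conversely, if this limit is finite, then $\pi_r(\theta)$ stays bounded. Any cluster point $s$ lies in $K_r$, and $L_r(s)$ equals the limit. So the limit is $\inf_{K_r}L_r$.

Let $b=-\infty$. For all $u\in\mathbb R$,
$$0\le\rho_r(u)-L_r(t_r+u)\le\int|y-t_r|\,\mathrm dF(y).$$
With $v_h=(\pi_r(t_k-h)-t_r)/h$, it follows that $\lambda_r(t_k-h)/h=\rho_r(v_h)+O(1/h)$ as $h\to\infty$. For $v\in K_r$ we have $(t_r+hv,t_k-h)\in\overline{P_r}$, so the limit of $\lambda_r(t_k-h)/h$ is at most $\rho_r(v)$. Conversely, if the limit is finite, then $v_h$ stays bounded. Any cluster point $v$ lies in $K_r$ (Rockafellar, 1970, Theorem 8.2), and $\rho_r(v)$ equals the limit. □

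PROOF OF THEOREM 1. Let $S$ be admissible, and consider the sum over $r$ in (6). For $x_k<\theta<t_k$, it equals $-\Lambda(\theta)$ by Lemma 2. For $\theta\ge\max\{x_k,t_k\}$, it vanishes, because $\beta_r\le\max\{x_k,t_k\}$ on $I_r$. The $\mathrm dG_k$-integral of its $r$th term over $\theta<x_k$ is
$$c_r\int_{I_r}|F(s)-q_r|\big(G_k(x_k)-G_k(\beta_r(s))\big)_+\,\mathrm ds .$$
Therefore (7) and (Q1) give
$$(10)\qquad\Delta(x,F)=D(t_k,x_k)-\int_{(x_k,t_k)}\Lambda\,\mathrm dG_k+\sum_rQ_r[\eta_r],$$
where $(x_k,t_k)$ is empty if $x_k\ge t_k$, and
$$\eta_r(s)=\gamma_r(s)+c_r\int_{t_r}^s\big(G_k(x_k)-G_k(\beta_r(u))\big)_+\,\mathrm du .$$
Each $\eta_r$ is increasing. On $\mathsf A'_{r,x_k}$, where $\beta_r\le x_k$, it differs from $H_r(\cdot,x_k)$ by a constant.

*Parts* (i) *and* (ii). For $x_k<t_k$ we have $D(t_k,x_k)=\int_{(x_k,t_k)}(t_k-\theta)\,\mathrm dG_k(\theta)$. So (10), (Q2) and Lemma 3 give the bound in (ii). In particular, (4) is sufficient for consistency.

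For sharpness, let $b<\theta_0<t_k$ and pick $x\in\mathsf A$ with $x_k<\theta_0$. In Lemma 1(b), take $\gamma_r=0$ and a non-constant $G_k$ whose Stieltjes measure is carried by $(x_k,\theta_0)$. Then $\eta_r=0$ and $D(t_k,x_k)>0$. Since $\Lambda(\theta)/(t_k-\theta)$ is decreasing, (10) yields
$$\Delta(x,F)\le\Big(1-\frac{\Lambda(\theta_0)}{t_k-\theta_0}\Big)D(t_k,x_k).$$
As $\theta_0\downarrow b$, the factor tends to $1-\kappa(F)$. This proves optimality in (ii). If $\kappa(F)>1$, the factor is eventually negative, and Lemma 1(c) completes the proof of (i).

*Part* (iii). Assume (4), let $S$ be strictly admissible, and suppose that $\Delta(x,F)=0$. In (10), the difference of the first two terms is non-negative, and so is each $Q_r[\eta_r]$. All of them must therefore vanish.

Strict convexity of $\mathcal G_k$ excludes $x_k>t_k$. Since $\Lambda$ is continuous on $(x_k,t_k)$ and $G_k$ is strictly increasing, $\Lambda(\theta)=t_k-\theta$ on that interval. If $x_r\ne\pi_r(x_k)$, the open interval between these two points lies in $I_r\cap\mathsf A'_{r,x_k}$. There $\eta_r$ is strictly increasing, so $Q_r[\eta_r]>0$ by (Q2), a contradiction. Hence $x_r=\pi_r(x_k)$ for all $r$. This means that $x=t$ if $x_k=t_k$, and that $x$ is a tie otherwise.

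Conversely, (4) is necessary by (i). Suppose that $x$ is a tie for $F$. In Lemma 1(b), take $G_k=\arctan$ and $\gamma_r(s)=\int_{t_r}^s\mathbb 1\{u\notin I_r\}\,\mathrm du$. By Lemma 2(a) with $\theta=x_k$, a section $\mathsf A'_{r,w}$ can meet $\operatorname{int}(I_r)$ only if $w>x_k$. For such $w$, the convex function $\beta_r$ takes the value $w$ at most once on $I_r$, because $\beta_r(x_r)<w$. Thus (9) is positive almost everywhere on every section, and $S$ is strictly admissible. Moreover, $\beta_r\ge x_k$ on $\operatorname{int}(I_r)$, so $\eta_r$ is constant on $I_r$. By (10), $\Delta(x,F)=0$, although $x\ne t$.

Finally, a tie $x$ forces $\kappa(F)\ge1$ by Lemma 3. If $t\in\operatorname{int}(\mathsf A)$, then $\Lambda$ vanishes near $t_k$. If $F$ is continuous at each $t_r$, then $L_r(s)=o(|s-t_r|)$, and the segment from $t$ to $x$ gives $\Lambda(\theta)=o(t_k-\theta)$ as $\theta\uparrow t_k$. In both cases $x$ cannot be a tie. □

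REMARK 1. Call an endpoint $m\in\mathsf A'_r$ *loose* if every section $\mathsf A'_{r,w}$ containing $m$ equals $\{m\}$. At an endpoint that is not loose, (A2) implies (A3). The path condition rules out loose endpoints: no step can move the $r$th coordinate to or from $m$, so the condition would force $x_r=m\Leftrightarrow t_r=m$ for all $x\in\mathsf A$.

At a loose endpoint, $G_r(m)$ can be altered freely without affecting (A1) or (A2). For $x_r=m\neq t_r$, its coefficient in (5) is $F(m)-q_r$ at a minimum and $F(m-)-q_r$ at a maximum. Suppose that some $F\in\mathcal F$ has unique quantiles and $T(F)\in\operatorname{int}(\mathsf A)$. For this $F$ the coefficient is non-zero, so $\Delta(x,F)$ can be made negative. In that situation, (A1) and (A2) *alone* imply consistency if and only if (4) holds and there is no loose endpoint.

2.4. *Consequences.* The first consequence identifies a broad setting in which no further condition on the shape of the domain is needed.

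COROLLARY 1. *Let $\mathcal F$ be convex and $\inf_{F\in\mathcal F}T_k(F)=b$. Then all admissible scores are consistent. If all $F\in\mathcal F$ have unique quantiles, all strictly admissible scores are strictly consistent.*

The hypothesis on the infimum holds if $\mathsf A=T(\mathcal F)$. It also holds, for every $\mathsf A$, if $T_k$ is unbounded below on $\mathcal F$.

PROOF. Let $F\in\mathcal F$ and $b<\theta<t_k$. Choose $F_0\in\mathcal F$ with $T_k(F_0)<\theta$, and put $F_\tau=(1-\tau)F_0+\tau F$. By (2), $T_k(F_\tau)=\max_z\{-C(z,F_\tau)\}$ is a finite supremum of affine functions of $\tau$, hence continuous on $[0,1]$. So for some $\tau\in(0,1)$, the point $z=T(F_\tau)\in\mathsf A$ has height $\theta$, and
$$\theta=-(1-\tau)C(z,F_0)-\tau C(z,F).$$
Since $-C(z,F_0)\le T_k(F_0)<\theta$, we obtain $-C(z,F)>\theta$. Thus $\Lambda(\theta)\le t_k+C(z,F)<t_k-\theta$. This gives (4) and excludes ties. □

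Condition (4) is easy to evaluate. In the examples with $k=2$, we write $q_1=\alpha$.

- If $\mathsf A$ is stable under lowering the last coordinate, then $\kappa=0$. This covers $\mathbb R^k$, $\{x_2\le x_1\}$ and $\mathbb R\times(-\infty,0)$.

- For $k=2$ and $b=-\infty$, condition (4) says that $\overline{\mathsf A}$ contains a ray with direction $(v,-1)$, where $-1\le v\le\alpha/(1-\alpha)$. The domain $\{|x_2|\le x_1\}$ of the counterexample in Fissler and Ziegel (2019a) has $\kappa=(1-\alpha)/\alpha$. It carries an inconsistent admissible score exactly when $\alpha<1/2$.

- If $\mathsf A$ is compact and has a unique lowest point $z$, then (4) is the moment inequality $z_k+C(z,F)\le0$ for all $F\in\mathcal F$.

- On $\mathsf A=\{x_1\ge x_2>Wx_1\}$ with $0<W<1$, we have $b=0$, $K_1=\{0\}$ and
$$\kappa(F)=1+\frac1{\alpha t_2}\int(-y)_+\,\mathrm dF(y).$$
So (4) holds exactly when all $F\in\mathcal F$ are concentrated on $[0,\infty)$. The path condition fails as soon as one $F$ has $t_2<t_1$. Indeed, at any height below $\min\{t_2,W(t_1-t_2)\}$, the section misses $t_1$ and $-B(z,t)=z_1-(t_1-t_2)<0$. Each such $t$ is attained by distributions with and without mass on $(-\infty,0)$. Hence no condition on $\mathsf A$ and $T(\mathcal F)$ alone can be both necessary and sufficient.

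- Let $k=3$, $p_1=p_2=1/2$, $(q_1,q_2)=(1/4,1/2)$ and
$$\mathsf A=\{x:x_1<x_3+1,\ x_1-x_2<4x_3\}.$$
This domain contains, for instance, the value of $T$ at the uniform distribution on $[0,1]$. Here $K_1=(-\infty,-1]$ and $K_2=\mathbb R$, so $\kappa=1/2$ for every $\mathcal F$. Yet the path condition fails for every $t$. On $\mathsf A$ we have $B(z,t)\ge(z_2-z_1)/2-c>-2z_3-c$, with $c$ depending only on $t$. At sufficiently low heights, therefore, no upward step is allowed and $t_1\notin\mathsf A'_{1,z_3}$.

When (4) fails, individual admissible scores may still be consistent, and (10) is an exact formula for examining them. We apply our results to the scores $S^W$ of Acerbi and Szekely (2014). These are given by (1) with $k=2$, $G_1(s)=-Ws^2/2$ and $\mathcal G_2(w)=\alpha w^2/2$ on $\mathsf A^W=\{x_2>Wx_1\}$. The path condition fails for $W\in[(\alpha-1)/\alpha,0)\cup(0,1)$ (Fissler and Ziegel, 2019a), which leaves their consistency undecided in that range.

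COROLLARY 2. *Let $T(\mathcal F)\subseteq\mathsf A^W$, and let $S^W$ be $\mathcal F$-integrable. If $W\in((\alpha-1)/\alpha,0)\cup(0,1)$, then $\inf_{x\in\mathsf A^W}\Delta(x,F)=-\infty$ for every $F\in\mathcal F$. For all other $W$, including $W=(\alpha-1)/\alpha$, the score $S^W$ is consistent, and it is strictly consistent if the quantiles are unique.*

PROOF. The domain is open, and $S^W$ is strictly admissible because $\partial_sH_1(s,w)=w-Ws$. We have $b=-\infty$ and $K_1=\{v:Wv\le-1\}$ for $W\neq0$. Thus $\kappa=1/W$ for $W>0$ and $\kappa=(1-\alpha)/(\alpha|W|)$ for $W<0$. For $W=0$, we have $b=0$, $K_1=\mathbb R$ and $\kappa=0$. Theorem 1 gives the positive assertions.

By (5) and (Q1),
$$\Delta(x,F)=\frac\alpha2(x_2-t_2)^2+\int_{t_1}^{x_1}(F(s)-\alpha)(x_2-Ws)\,\mathrm ds .$$
For $W\ne0$, take $x=(-h/W,1-h)\in\mathsf A^W$ and substitute $s=-hu/W$. As $h\to\infty$, dominated convergence gives
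$$\frac{\Delta(x,F)}{h^2}\longrightarrow\frac\alpha2+\frac{\mathbb 1\{W<0\}-\alpha}{2W}=\frac\alpha2(1-\kappa),$$
which is negative in the stated range. □

**3. Remarks on signed weights and non-convex domains.** Negative weights occur for Range Value at Risk, which corresponds to $k=3$, $q_1<q_2$ and $c_2=-c_1=1/(q_2-q_1)$; see Fissler and Ziegel (2021b). Non-convex domains are natural because the necessity result, Theorem 5.2(iii), requires only a simply connected interior (Fissler and Ziegel, 2019a, Section 1). An exact criterion is available in both situations, although we no longer reduce it to one inequality per distribution.

THEOREM 2. *Let the $p_r$ be non-zero real numbers. Let $\mathsf A\supseteq T(\mathcal F)$ be open and connected, or convex with non-empty interior.*

(i) *All admissible scores are consistent if and only if*
$$(11)\qquad e_\theta(x,F)\ge0\quad\text{for all }x\in\mathsf A,\ F\in\mathcal F,\ \theta\in\operatorname{int}(\mathsf A'_k).$$
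*If $\mathsf A$ is open and the quantiles are unique, then* (11) *is also equivalent to the strict consistency of all strictly admissible scores.*

(ii) *For convex $\mathsf A$, condition* (11) *holds if and only if, for all $F\in\mathcal F$ and all $z\in\mathsf A$ with $z_k\in\operatorname{int}(\mathsf A'_k)\setminus\{t_k\}$,*
$$(12)\qquad\sum_{r:\,c_r(t_k-z_k)>0}|c_r|\lambda_r(z_k)\le|t_k-z_k|+\sum_{r:\,c_r(t_k-z_k)<0}|c_r|L_r(z_r).$$

(iii) *Condition* (11) *holds if $\mathcal F$ is convex, its members have unique quantiles, and $\mathsf A=T(\mathcal F)$.*

Part (iii), like Corollary 1, follows $T$ along mixtures. This device is used in Nau (1985) and Fissler and Ziegel (2019b, Proposition 2.5) to derive order-sensitivity from consistency. A related local-to-global principle for proper scoring rules on convex classes is given by Frongillo and Kash (2012).

PROOF. The function $\theta\mapsto e_\theta(x,F)$ is right-continuous. It therefore suffices to verify (11) outside a countable set of values of $\theta$.

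(i) Sufficiency follows from (7). If $e_\theta(x,F)<0$ for some $\theta$, then it is negative on an interval. In Lemma 1(b), take $\gamma_r=0$ and a non-zero measure $\mathrm dG_k$ carried by that interval. This gives an inconsistent admissible score, and Lemma 1(c) gives a strictly admissible one.

Now let $\mathsf A$ be open and the quantiles unique. Let $S$ be strictly admissible and consistent, with $\Delta(x,F)=0$. If $x_r\ne t_r$, move $x_r$ slightly towards $t_r$, to a point $x_r'$. By (5), this lowers $\Delta$ by $Q_r[\tilde H]$, where $\tilde H$ equals $H_r(\cdot,x_k)$ between $x_r'$ and $x_r$, and equals $H_r(x_r',x_k)$ on the rest of $I_r$. This amount is positive by (Q2), contradicting consistency. So $x_r=t_r$ for all $r$. Then $\Delta=D(t_k,x_k)$, and hence $x=t$.

(ii) On $I_r$, convexity gives $\beta_r\le\max\{x_k,t_k\}$ if $c_r>0$, and $\beta_r\ge\min\{x_k,t_k\}$ if $c_r<0$. Hence every term in (6) is non-negative when $\theta$ lies outside the closed interval between $x_k$ and $t_k$.

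Let $x_k<\theta<t_k$. Lemma 2 applies to each $r$ with $c_r>0$, so
$$e_\theta(x,F)=t_k-\theta-\sum_{c_r>0}c_r\lambda_r(\theta)+\sum_{c_r<0}|c_r|\int_{I_r}|F(s)-q_r|\,\mathbb 1\{\theta<\beta_r(s)\}\,\mathrm ds .$$
Let $z$ be the point at height $\theta$ on the segment from $x$ to $t$. For $c_r<0$, we have $\beta_r>\theta$ strictly between $t_r$ and $z_r$. The last integral thus lies between $L_r(z_r)$ and $L_r(x_r)$. By the lower bound, (12) at $z$ implies $e_\theta(x,F)\ge0$. By the upper bound, (11) implies (12) at $x$ on letting $\theta\downarrow x_k$, since $\lambda_r$ is continuous on $\operatorname{int}(\mathsf A'_k)$.

The case $t_k<\theta<x_k$ is the same after reflecting the last coordinate in Lemma 2, which exchanges the roles of positive and negative weights.

(iii) Write $x=T(F_0)$ and $z(\tau)=T(F_\tau)$, where $F_\tau=(1-\tau)F_0+\tau F$. Each $z_r$ moves monotonically from $x_r$ to $t_r$, and it is continuous because the quantiles are unique. The function
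$$\tau\mapsto\int_0^{q_r}F_\tau^{-1}(u)\,\mathrm du=\max_s\Big\{q_rs-\int(s-y)_+\,\mathrm dF_\tau(y)\Big\}$$
is a maximum of affine functions with continuous maximizer $z_r(\tau)$. Consequently, $f=z_k$ is continuously differentiable, with $f'(\tau)=C(z(\tau),F_0)-C(z(\tau),F)$. By (2),
$$(13)\qquad M(\tau):=\sum_rc_rL_r(z_r(\tau))=t_k-f(\tau)-(1-\tau)f'(\tau).$$
The function $M$ is continuous and of bounded variation, and $M(1)=0$.

Since $z(\tau)\in\mathsf A$, we have $c_r\mathbb 1\{\theta<\beta_r(z_r(\tau))\}\le c_r\mathbb 1\{\theta<f(\tau)\}$ for either sign of $c_r$. For $\theta>x_k$, the substitution $s=z_r(\tau)$ in (6) therefore gives
$$e_\theta(x,F)\ge(t_k-\theta)_++\int_{\{f>\theta\}}\mathrm dM .$$
Consider a component of $\{f>\theta\}$ with endpoints $\tau_1<\tau_2$. Then $f(\tau_1)=\theta$ and $f'(\tau_1)\ge0$, so $M(\tau_1)\le t_k-\theta$ by (13). If $f(\tau_2)=\theta$, then likewise $M(\tau_2)\ge t_k-\theta$, and the component contributes a non-negative amount. Otherwise $\tau_2=1$ and $t_k>\theta$, and the contribution is at least $-(t_k-\theta)$. Hence $e_\theta(x,F)\ge0$.

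For $\theta<x_k$, discard the countably many $\theta$ for which $\{f=\theta\}$ is not $|\mathrm dM|$-null. The same substitution gives
$$e_\theta(x,F)\ge(\theta-t_k)_+-\int_{\{f<\theta\}}\mathrm dM .$$
By (13), each component of $\{f<\theta\}$ contributes at most $0$ to the integral, except for a component containing $\tau=1$, which contributes at most $\theta-t_k$. Again $e_\theta(x,F)\ge0$. □
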